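\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\igd}{\ensuremath{\mathrm{IGD}_{\lambda}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof that Independent Gradient Descent Finds\\ Nash Equilibria in Potential Games with Private Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit equilibrium computation in potential games whose players must each respect convex constraints of their own. Patris, Stavroulakis, Kalogiannis, Zhang and Panageas gave a decentralized algorithm that reaches an $O(\epsilon)$ approximate feasible approximate Nash equilibrium in $O(1/\epsilon^6)$ steps. We prove their theorem from a single inequality, obtained by comparing a step of the algorithm with a small unilateral deviation. The proof is self-contained and uses no duality, no minimax theory and no convergence theorem for gradient descent. Applying the inequality twice improves the bound to $O(1/\epsilon^5)$ with their step size, and to $O(1/\epsilon^3)$ with a larger one.
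\end{abstract}

\section{Introduction}

Players who share a road or a communication network are often limited by resources that only they can see, such as money, fuel or power. These limits are \emph{private} constraints: unlike coupled constraints, they involve the strategy of one player alone. An equilibrium is then a feasible profile from which no player profits by a feasible deviation. In the approximate version, both the profile and the deviations may violate the constraints slightly \cite{JLZ23}.

For normal-form potential games with private convex constraints, Patris et al.\ \cite{PSKZP24} proposed Algorithm \igd, in which each player takes projected gradient steps on a regularized Lagrangian. Their main theorem (Theorem 4.12 there) says that, under Slater's condition, one of the first $O(1/\epsilon^6)$ iterates is an approximate equilibrium. Its proof passes through eleven intermediate statements. It also relies on strong duality for each player, a smoothness theorem for max-functions \cite{LJJ20}, a convergence theorem for the gradient mapping \cite{Bec17}, and a lemma on normal cones \cite{GL16}.

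\paragraph{Our contributions}
We prove this theorem, for the same algorithm and step size and from any starting point, in about a page (Section~\ref{sec:analysis}). The only tools are three facts from calculus, listed in Section~\ref{sec:notation}. The constants are explicit, and a faster rate follows as a corollary.

\paragraph{Technical overview}
The algorithm is projected gradient descent on a function $\phi$, the potential plus a quadratic penalty. Since $\phi$ is bounded, some step with step size $\eta$ lowers it by at most $\eta\epsilon^2$. A gradient step minimizes a quadratic upper bound on $\phi$, so it beats, in that bound, the step in which one player $i$ moves slightly toward a strategy $y$. At the slow step, this comparison gives
\[
\text{gain of player $i$ from switching to $y$}\;\le\;\lambda_i^\top g_i(y)+2\epsilon ,
\]
where $g_i$ and $\lambda_i$ are the player's constraints and current multipliers. Two substitutions finish the proof. A Slater point $y$ shows that $\lambda_i$ is bounded, which makes the iterate nearly feasible. A nearly feasible $y$ then shows that the gain is $O(\epsilon)$.

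\paragraph{Related work}
Quadratic penalties are classical. Their complexity is studied in \cite{JLZ23} for monotone generalized Nash problems, and in \cite{LMX19} for nonconvex minimization, where a centralized proximal method needs $\tilde O(\epsilon^{-5/2})$ steps under convex constraints and Slater's condition. For potential games with shared constraints there is a turn-based algorithm \cite{ARHK23}, an independent proximal algorithm \cite{JBH24}, and an independent log-barrier algorithm that needs $O(\epsilon^{-3})$ steps from a strictly feasible start \cite{JK25}. These are different algorithms, and we know of no proof of the theorem about \igd\ other than that of \cite{PSKZP24}. The usual analysis of such dynamics first finds an approximate stationary point and then converts it into an equilibrium \cite{PSKZP24,JK25,BPV26}. We go directly from the decrease in $\phi$ to the equilibrium inequality.

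The individual ingredients are known. The algorithm, and the plan of controlling its multipliers by a Slater point, are from \cite{PSKZP24}. That way of bounding multipliers is much older; see \cite{NO09}. Comparing a gradient step with a point on a segment is a device of Nesterov \cite{Nes13}, and the resulting estimate is the one used for the nonconvex Frank--Wolfe method in \cite{Lac16}. The smoothness bound for the penalty is standard; see, e.g., \cite[Lemma 7]{TLB26}. Our contribution is to combine these into a direct proof.

\section{Preliminaries}

\subsection{Notation and Definitions}\label{sec:notation}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$. Positive parts and inequalities of vectors are taken coordinatewise, and $\norm{\cdot}$ is the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. Constants in $O(\cdot)$ depend on the game and its constraints, but not on $\epsilon$.

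We use the following facts about a differentiable function $f$ on a compact convex set $X$, with $x,z\in X$ and $\eta>0$.
\begin{itemize}
\item[(F1)] If $f$ is convex, then $\nabla f(x)^\top(z-x)\le f(z)-f(x)$.
\item[(F2)] If $f$ is $(1/\eta)$-smooth, then $f(z)-f(x)\le\nabla f(x)^\top(z-x)+\frac1{2\eta}\norm{z-x}^2$.
\item[(F3)] The projection of $x-\eta v$ onto $X$ minimizes $v^\top(z-x)+\frac1{2\eta}\norm{z-x}^2$ over $z\in X$.
\end{itemize}

\paragraph{Normal-form Games}
Player $i\in[n]$ has a finite action set $\cA_i$ of size at most $A_{\max}$ and chooses a distribution $x_i$ in the simplex $\Delta(\cA_i)$. Any two points of a simplex are at distance at most $\sqrt2$. The set of profiles is $\Delta^n=\prod_i\Delta(\cA_i)$. The expected cost $C_i(x)$ of player $i$ is multilinear in $x_1,\dots,x_n$.

\begin{definition}[Potential game \cite{MS96}]
The game has potential $\Phi:\Delta^n\to\mathbb R$ if, for all $i$, $x\in\Delta^n$ and $y\in\Delta(\cA_i)$,
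\[
\Phi(y,x_{-i})-\Phi(x)=C_i(y,x_{-i})-C_i(x).
\]
\end{definition}

Thus $\Phi$ is affine in each $x_i$, so it equals the multilinear polynomial $\mathbb E_{a\sim x}\Phi(a)$, which we use to take derivatives. In particular,
\begin{equation}\label{eq:linear}
\nabla_{x_i}\Phi(x)^\top(y-x_i)=C_i(y,x_{-i})-C_i(x)=\nabla_{x_i}C_i(x)^\top(y-x_i).
\end{equation}
After adding a constant to $\Phi$, we may assume that its minimum is $0$. Its maximum is $\Phi_{\max}$.

\subsection{Problem Statement}

Player $i$ wants to minimize $C_i$ subject to $g_i(x_i)\le0$, where $g_i=(g_{i,1},\dots,g_{i,d_i})$. There are $d=\sum_i d_i$ constraints in total, and $g(x)\in\mathbb R^d$ lists their values. The goal is the following solution concept.

\begin{definition}[Approximate feasible approximate Nash equilibrium \cite{JLZ23,PSKZP24}]\label{def:ne}
A profile $x$ is an $O(\epsilon)$ approximate feasible approximate Nash equilibrium if, for every player $i$, we have $g_i(x_i)\le O(\epsilon)$ and
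\[
C_i(x)-C_i(y,x_{-i})\le O(\epsilon)\qquad\text{for all }y\in\Delta(\cA_i)\text{ with }g_i(y)\le\epsilon .
\]
\end{definition}

\section{Constrained Games and the Regularized Lagrangian}

\subsection{Assumptions}

The two assumptions are those of \cite{PSKZP24}. Appendix~\ref{app:conventions} explains the conventions in their statements.

\begin{assumption}[Slater's condition]\label{as:slater}
There is $\xi>0$ such that each player $i$ has a strategy $\tilde x_i\in\Delta(\cA_i)$ with $g_{i,m}(\tilde x_i)\le-\xi$ for all $m\in[d_i]$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $g_{i,m}$ is convex and $\gamma$-smooth on $\Delta(\cA_i)$, where $\gamma>0$.
\end{assumption}

Let $G_{\max}$ and $B$ be the largest values of $[g_{i,m}(y)]_+$ and $\norm{\nabla g_{i,m}(y)}$, over all $i$, $m$ and $y\in\Delta(\cA_i)$.

\subsection{Regularized Lagrangian}

For $\mu>0$, the regularized Lagrangian is $\Phi(x)+\lambda^\top g(x)-\mu\norm\lambda^2$. As a function of $\lambda\ge0$ it is a sum of one-variable concave quadratics. Its maximizer and maximum are therefore
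\begin{equation}\label{eq:phi}
\lambda_{i,m}=\frac{[g_{i,m}(x_i)]_+}{2\mu},
\qquad
\phi(x)=\Phi(x)+\frac1{4\mu}\sum_{i,m}[g_{i,m}(x_i)]_+^2 .
\end{equation}
Since $u\mapsto[u]_+^2$ has derivative $2[u]_+$,
\begin{equation}\label{eq:grad}
\nabla_{x_i}\phi(x)=\nabla_{x_i}\Phi(x)+\sum_m\lambda_{i,m}\nabla g_{i,m}(x_i).
\end{equation}
Also $0\le\phi\le H$ on $\Delta^n$, where $H=\Phi_{\max}+dG_{\max}^2/(4\mu)$.

\section{Main Result}

We recall the algorithm and then give the whole proof of the theorem.

\subsection{Algorithm \texorpdfstring{\igd}{IGD}}

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm \igd\ \cite{PSKZP24}.} Start at any $x^{(0)}\in\Delta^n$. In every round, all players simultaneously replace the current profile $x$ by $x^+$, where
\[
\lambda_i=\frac{[g_i(x_i)]_+}{2\mu},\qquad
x_i^+=\Pi_i\Big(x_i-\eta\Big(\nabla_{x_i}C_i(x)+\sum_m\lambda_{i,m}\nabla g_{i,m}(x_i)\Big)\Big),
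\]
and $\Pi_i$ is the projection onto $\Delta(\cA_i)$. The iterates are $x^{(t+1)}=(x^{(t)})^+$.
\end{minipage}}
\end{center}

The parameters in \cite[Lemma 4.8 and Corollary 4.9]{PSKZP24} are $\mu=\Theta(\epsilon)$ and $\eta=\eta_0$, where
\begin{equation}\label{eq:eta0}
\frac1{\eta_0}=\frac{4(nA_{\max})^2}{\mu}+\frac{d\,G_{\max}^2\gamma^2}{\mu^3}.
\end{equation}
We analyze every step size that is \emph{admissible}, meaning that $0<\eta\le1$ and $\phi$ is $(1/\eta)$-smooth on $\Delta^n$.

\subsection{Analysis of Algorithm \texorpdfstring{\igd}{IGD}}\label{sec:analysis}

We first check that $\eta_0$ is admissible. We then show that a step which barely lowers $\phi$ starts at an approximate equilibrium, and finally that such a step occurs early.

\begin{lemma}[Smoothness of $\phi$]\label{lem:smooth}
The function $\phi$ is $L$-smooth on $\Delta^n$ with $L=nA_{\max}\Phi_{\max}+d(B^2+\gamma G_{\max})/(2\mu)$. Moreover, $\eta_0$ is admissible for all sufficiently small $\mu$.
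\end{lemma}

\begin{proof}
The Hessian of $\Phi$ has at most $nA_{\max}$ rows. On $\Delta^n$ each entry is $0$ or a value of $\Phi$, so its norm is at most $nA_{\max}\Phi_{\max}$. The function $[g_{i,m}]_+$ is bounded by $G_{\max}$ and $B$-Lipschitz, while $\nabla g_{i,m}$ is bounded by $B$ and $\gamma$-Lipschitz. Their product is thus $(B^2+\gamma G_{\max})$-Lipschitz, and \eqref{eq:phi} and \eqref{eq:grad} give the first claim.

If $G_{\max}>0$, then $1/\eta_0=\Theta(\mu^{-3})$ while $L=O(\mu^{-1})$. If $G_{\max}=0$, then $1/\eta_0=\Theta(\mu^{-1})$ while $\phi=\Phi$ is $O(1)$-smooth. Either way $\eta_0$ is admissible for small $\mu$.
\end{proof}

\begin{lemma}[A slow step certifies an equilibrium]\label{lem:key}
Let $\eta$ be admissible, $\epsilon\in(0,1]$ and $M=(\Phi_{\max}+2)/\xi$. If $\phi(x)-\phi(x^+)\le\eta\epsilon^2$, then for every player $i$:
\begin{itemize}
\item[(a)] $\norm{\lambda_i}_1\le M$, and $g_i(x_i)\le2M\mu$;
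\item[(b)] $C_i(x)-C_i(y,x_{-i})\le M\tau+2\epsilon$ for all $\tau\ge0$ and $y\in\Delta(\cA_i)$ with $g_i(y)\le\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:linear}, \eqref{eq:grad} and (F3), applied player by player, $x^+$ minimizes
\[
Q(z)=\nabla\phi(x)^\top(z-x)+\tfrac1{2\eta}\norm{z-x}^2
\]
over $z\in\Delta^n$. Fix any $y\in\Delta(\cA_i)$ and let $z=(x_i+\eta\epsilon(y-x_i),\,x_{-i})$. This is a profile because $\eta\epsilon\le1$. By (F2) and $\norm{y-x_i}^2\le2$,
\[
-\eta\epsilon^2\le\phi(x^+)-\phi(x)\le Q(x^+)\le Q(z)\le\eta\epsilon\,\nabla_{x_i}\phi(x)^\top(y-x_i)+\eta\epsilon^2 .
\]
Divide by $\eta\epsilon$, and use \eqref{eq:linear}, \eqref{eq:grad} and (F1) for the constraints:
\[
-2\epsilon\le\nabla_{x_i}\phi(x)^\top(y-x_i)\le C_i(y,x_{-i})-C_i(x)+\lambda_i^\top\big(g_i(y)-g_i(x_i)\big).
\]
Since $\lambda_i^\top g_i(x_i)\ge0$ by \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:star}
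C_i(x)-C_i(y,x_{-i})\le\lambda_i^\top g_i(y)+2\epsilon\qquad\text{for all }y\in\Delta(\cA_i).
\end{equation}

Take $y=\tilde x_i$. The left side of \eqref{eq:star} is a difference of values of $\Phi$, so it is at least $-\Phi_{\max}$. The right side is at most $-\xi\norm{\lambda_i}_1+2$. Hence $\norm{\lambda_i}_1\le M$ and $g_i(x_i)\le2\mu\lambda_i\le2M\mu$, which is (a). If instead $g_i(y)\le\tau$, the right side is at most $\tau\norm{\lambda_i}_1+2\epsilon\le M\tau+2\epsilon$, which is (b).
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose Assumptions~\ref{as:slater} and~\ref{as:smooth} hold and the players run \igd\ from any profile, with $\mu=\Theta(\epsilon)$ and $\eta=\eta_0$. Then for $T=O(1/\epsilon^6)$, some $x^{(t)}$ with $t\in[T]$ is an $O(\epsilon)$ approximate feasible approximate Nash equilibrium.

More precisely, for any $\mu>0$, $\epsilon\in(0,1]$, admissible $\eta$ and positive integer $T\ge H/(\eta\epsilon^2)$, some $x^{(t)}$ with $t\in[T]$ satisfies (a) and (b) of Lemma~\ref{lem:key}.
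\end{theorem}

\begin{proof}
The $T$ differences $\phi(x^{(t)})-\phi(x^{(t+1)})$, $t\in[T]$, add up to $\phi(x^{(1)})-\phi(x^{(T+1)})\le H$. One of them is therefore at most $H/T\le\eta\epsilon^2$, and Lemma~\ref{lem:key} applies to that iterate.

Now let $\mu=\Theta(\epsilon)$. We may assume $\epsilon$ is small, because at every profile the violations are at most $G_{\max}$ and the gains at most $\Phi_{\max}$. Then $\eta_0$ is admissible by Lemma~\ref{lem:smooth}. Since $H=O(\epsilon^{-1})$ and $1/\eta_0=O(\epsilon^{-3})$, we can take $T=O(\epsilon^{-6})$. Part (a), and part (b) with $\tau=\epsilon$, are the two conditions of Definition~\ref{def:ne}.
\end{proof}

\begin{remark}
Part (b) covers deviations with any tolerance $\tau=O(\epsilon)$. The choice $\mu=\epsilon/(2M)$ makes the iterate itself violate each constraint by at most $\epsilon$.
\end{remark}

The theorem is now proved. The bound can be sharpened because $\phi$ falls quickly from $H$ to $O(1)$; the short argument is in Appendix~\ref{app:faster}.

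\begin{corollary}[Faster rates]\label{cor:faster}
For $\mu=\Theta(\epsilon)$ and any admissible $\eta$, the conclusion of Theorem~\ref{thm:main} holds with $T=O(1/(\eta\epsilon^2))$. This is $O(1/\epsilon^5)$ for $\eta=\eta_0$, and $O(1/\epsilon^3)$ for $\eta=1/(1+L)$.
\end{corollary}

\section{Conclusions}

The guarantee for \igd\ follows from inequality \eqref{eq:star}, which gives both feasibility and the equilibrium condition at any step where $\phi$ barely decreases. We leave open whether $O(1/\epsilon^3)$ is the best bound for this algorithm.

\begin{thebibliography}{PSKZP24}

\bibitem[ARHK23]{ARHK23}
P.~Alatur, G.~Ramponi, N.~He, and A.~Krause.
Provably learning Nash policies in constrained Markov potential games.
arXiv:2306.07749, 2023.

\bibitem[BPV26]{BPV26}
A.~Barakat, I.~Panageas, and A.~Varvitsiotis.
Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria.
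arXiv:2602.12181, 2026.

\bibitem[Bec17]{Bec17}
A.~Beck.
\emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[GL16]{GL16}
S.~Ghadimi and G.~Lan.
Accelerated gradient methods for nonconvex nonlinear and stochastic programming.
\emph{Mathematical Programming}, 156, 2016.

\bibitem[JBH24]{JBH24}
P.~Jordan, A.~Barakat, and N.~He.
Independent learning in constrained Markov potential games.
In \emph{AISTATS}, 2024. arXiv:2402.17885.

\bibitem[JK25]{JK25}
P.~Jordan and M.~Kamgarpour.
Nash equilibria in games with playerwise concave coupling constraints: Existence and computation.
arXiv:2509.14032, 2025.

\bibitem[JLZ23]{JLZ23}
M.~I. Jordan, T.~Lin, and M.~Zampetakis.
First-order algorithms for nonlinear generalized Nash equilibrium problems.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2204.03132.

\bibitem[Lac16]{Lac16}
S.~Lacoste-Julien.
Convergence rate of Frank--Wolfe for non-convex objectives.
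arXiv:1607.00345, 2016.

\bibitem[LJJ20]{LJJ20}
T.~Lin, C.~Jin, and M.~I. Jordan.
On gradient descent ascent for nonconvex-concave minimax problems.
In \emph{ICML}, 2020.

\bibitem[LMX19]{LMX19}
Q.~Lin, R.~Ma, and Y.~Xu.
Inexact proximal-point penalty methods for constrained non-convex optimization.
arXiv:1908.11518, 2019.

\bibitem[MS96]{MS96}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14, 1996.

\bibitem[Nes13]{Nes13}
Yu.~Nesterov.
Gradient methods for minimizing composite functions.
\emph{Mathematical Programming}, 140, 2013.

\bibitem[NO09]{NO09}
A.~Nedi\'c and A.~Ozdaglar.
Approximate primal solutions and rate analysis for dual subgradient methods.
\emph{SIAM Journal on Optimization}, 19, 2009.

\bibitem[PSKZP24]{PSKZP24}
N.~Patris, S.~Stavroulakis, F.~Kalogiannis, R.~Zhang, and I.~Panageas.
Computing Nash equilibria in potential games with private uncoupled constraints.
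In \emph{AAAI}, 2024. arXiv:2402.07797.

\bibitem[TLB26]{TLB26}
T.~Tatarenko, P.~Latafat, and A.~Bemporad.
A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints.
arXiv:2611.10172, 2026.

\end{thebibliography}

\appendix

\section{Conventions in the Statement}\label{app:conventions}

We record three points where the wording of \cite{PSKZP24} needs interpretation. The proof above does not depend on this appendix.

\paragraph{Multipliers}
The maximization in \igd\ is over $\lambda\ge0$. The pseudocode of \cite{PSKZP24} omits the domain, which is given in Definition 2.5 there.

\paragraph{Slater's condition}
One strategy $\tilde x_i$ must strictly satisfy all constraints of player $i$. This is how the condition is described in the introduction of \cite{PSKZP24} and used in its proofs, although Assumption 3.3 there could be read as allowing one point per constraint. That reading would not suffice. For a strategy $(p,1-p)$, each of $p-\frac13\le0$ and $\frac23-p\le0$ can be satisfied strictly, but every $p$ violates one of them by at least $\frac16$.

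\paragraph{The constant $\gamma$}
Taking $\gamma>0$ excludes no game, since affine constraints are $\gamma$-smooth for every $\gamma>0$. It matters only in the step size \eqref{eq:eta0}, where $\gamma=0$ can make the algorithm cycle. Take one player with two actions, zero cost, and constraints $15p-10\le0$ and $5-15p\le0$, where $p$ is the first coordinate. The point $p=\frac12$ is strictly feasible, and $\gamma=0$ would give $\eta_0=\mu/16$. The step from $p=1$ projects $(1-\frac{75}{32},0)$ and lands on $p=0$. The step from $p=0$ projects $(\frac{75}{32},1)$ and lands on $p=1$. For every $\mu$, all these iterates violate a constraint by $5$.

\section{Proof of Corollary~\ref{cor:faster}}\label{app:faster}

\begin{proof}
Apply the second part of Theorem~\ref{thm:main} with accuracy $1$, keeping $\mu$ and $\eta$. It gives a time $1\le s\le1+H/\eta$ at which $\norm{\lambda_i}_1\le M$ for all $i$. By \eqref{eq:phi},
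\[
\phi(x^{(s)})=\Phi(x^{(s)})+\mu\norm{\lambda}^2\le H',\qquad\text{where }H'=\Phi_{\max}+n\mu M^2=O(1).
\]
Since $\phi\ge0$, one of the next $\lceil H'/(\eta\epsilon^2)\rceil$ steps lowers $\phi$ by at most $\eta\epsilon^2$, and Lemma~\ref{lem:key} applies to it. The total number of steps is
\[
O\Big(\frac H\eta+\frac{H'}{\eta\epsilon^2}\Big)=O\Big(\frac1{\eta\epsilon^2}\Big),
\]
because $H=O(1/\epsilon)$. Finally, $1/\eta_0=O(\epsilon^{-3})$, and the step size $1/(1+L)$ is admissible by Lemma~\ref{lem:smooth}, with $1+L=O(\epsilon^{-1})$.
\end{proof}

\end{document}
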